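\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mainagain}{Theorem~\ref{thm:main}}
\newtheorem*{extendagain}{Theorem~\ref{thm:extend}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\logstar}{\log^{*}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\newcommand{\maintext}{In the \congest model, with IDs from a known range of
size $N=\mathrm{poly}(n)$, a $2$-ruling edge set of any $n$-node graph can be
computed deterministically in $\logstar N+15=O(\logstar n)$ rounds. Every
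deterministic algorithm for the problem needs $\Omega(\logstar n)$ rounds, even
on rings.}
\newcommand{\extendtext}{Let $\beta\geq 2$ be an integer known to all nodes.
Given a $\beta$-ruling edge set $R$, a $2$-ruling edge set containing $R$ can be
computed deterministically in $\beta+6$ rounds of the \congest model.}

\begin{document}

\begin{flushleft}
{\huge\bf Ruling Sets of Line Graphs:\\[1mm] Color First, Then Propose\par}
\vspace{6mm}
Claude. Autonomous unpublished manuscript
\end{flushleft}

\paragraph{Abstract.}
A $2$-ruling edge set of a graph is a matching that is within distance two of
every edge, where distances are measured in the line graph. Kuhn, Maus, and
Weidner proved that the deterministic complexity of finding one in the \congest
model is $\Theta(\logstar n)$. Their algorithm reduces the degree, computes a
matching with domination three, and then repairs this matching. We give a shorter
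proof that needs neither the degree reduction nor the repair. Every node points to
an arbitrary neighbor, the Cole--Vishkin procedure colors the nodes with six
colors so that no pointer is monochromatic, and the color classes take turns
proposing along their pointers. With IDs from a known range of size
$N=\mathrm{poly}(n)$, this takes $\logstar N+15$ rounds. The same proposal step
also reproves their result that, for a given $\beta\geq2$, a $\beta$-ruling edge
set can be turned into a $2$-ruling edge set in $O(\beta)$ rounds.

\section{Introduction, Motivation \& Related Work}

This note gives a short and self-contained proof of the main theorem of Kuhn,
Maus, and Weidner \cite{KMW18} on distributed ruling sets of line graphs.

\paragraph{The \congest Model \cite{Pel00}.}
The network is a simple graph $G=(V,E)$ on $n$ nodes. The nodes carry distinct IDs
from $\{0,\dots,N-1\}$ and, as usual, they know the bound $N=\mathrm{poly}(n)$.
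They work in synchronous rounds, and in a round $O(\log n)$ bits may cross each
edge in each direction. An edge set is computed when every node knows which of its
edges belong to it. Logarithms have base two, and $\logstar x$ is the number of
times the logarithm must be applied to $x$ to reach a value of at most one.

\paragraph{Ruling Edge Sets.}
For edges $e$ and $f$, let $\dist(e,f)$ be their distance in the line graph of
$G$. A \emph{$\beta$-ruling edge set}, also called a $(2,\beta)$-ruling edge set,
is a matching $M$ such that each $e\in E$ has some $f\in M$ with
$\dist(e,f)\leq\beta$. We refer to the matching condition as \emph{independence}
and to $\beta$ as the \emph{domination}.

\paragraph{The Relevance of Ruling Edge Sets.}
Ruling sets go back to Awerbuch, Goldberg, Luby, and Plotkin \cite{AGLP89}. They
serve as a cheap substitute for maximal independent sets, and in line graphs the
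saving is large. A $1$-ruling edge set is a maximal matching, for which
deterministic algorithms need $\Omega(\log n/\log\log n)$ rounds \cite{BBH21}.
Domination two is possible in $O(\logstar n)$ rounds, whatever the degrees are
\cite{KMW18}. This result is used, for example, as a subroutine in distributed
edge coloring \cite{JMS25}.

\paragraph{Previous Work.}
The algorithm of \cite{KMW18} has three stages. First, each node proposes an edge
and accepts at most one proposal, in the manner of Israeli and Itai \cite{II86}.
The accepted edges form a subgraph of maximum degree two. Second, the algorithm of
Panconesi and Rizzi \cite{PR01} finds a maximal matching of this subgraph, which
is a $3$-ruling edge set of $G$. Third, the edges of $G$ are sorted into four
classes by their distance to the matching, and a further proposal step between
these classes lowers the domination to two. The lower bound is derived from
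Linial's \cite{Lin92}.

Another proof can be assembled from work that does not mention ruling edge sets.
Following Kutten and Peleg \cite{KP98}, \AA strand et al.\ \cite{APR10} partition
a weakly $2$-colored graph \cite{NS95} into stars and pick one edge from each
star. The centers of the stars are matched, so this matching is $2$-ruling. On
this route one has to reduce the number of colors to two, build a forest of depth
two in two steps, and cut it into stars by a distinction of three cases.

The tools that we use are classical. The coloring step is due to Cole and Vishkin
\cite{CV86}, in the form given by Goldberg, Plotkin, and Shannon \cite{GPS88}.
Letting color classes propose to their parents is the way in which Panconesi and
Rizzi \cite{PR01} treat each forest of a forest decomposition. Matchings on edges
chosen one per node also control the merging of fragments in distributed minimum
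spanning tree algorithms; see \cite{GKP98,PRS20}.

\paragraph{Contributions.}
Our contribution is the observation that one run of this forest routine, on
arbitrary pointers, already solves the whole problem. This gives a new proof of
\cite[Theorem~1.3]{KMW18}, with an explicit round count.

\begin{theorem}\label{thm:main}\maintext\end{theorem}

Let each node $v$ point to a neighbor $p(v)$. It is enough to find a matching that
covers $v$ or $p(v)$ for every $v$, because every edge at $v$ is then within
distance two of the matching. In \cite{KMW18}, proposals are accepted
\emph{before} symmetry is broken. An accepted edge may therefore be dropped later,
which costs one unit of domination and makes the repair necessary. We break
symmetry first, so every acceptance is final. Large degrees do no harm, since a
node only needs a color that differs from that of the one neighbor it points to.

Our proof of Theorem~\ref{thm:main} thus consists of one lemma on top of the
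Cole--Vishkin coloring and Linial's bound, both of which also underlie the proof
in \cite{KMW18}. The repair theorem \cite[Theorem~1.4]{KMW18} is no longer needed,
but it follows from the same lemma.

\begin{theorem}\label{thm:extend}\extendtext\end{theorem}

We do not treat the further results of \cite{KMW18} on graphs of bounded diversity
and on general graphs.

\paragraph{Outline.}
Section~\ref{sec:edges} proves both theorems. For completeness,
Section~\ref{sec:classical} recalls the standard proofs of the two coloring
results that we use.

\section{Ruling Edge Sets of Simple Graphs}\label{sec:edges}

Isolated nodes are irrelevant to the problem, so we assume that there are none. A
node is \emph{matched} if it is an endpoint of an edge of the current matching.

\begin{definition}[Pointer Coloring]
A \emph{pointer function} $p$ assigns to each node $v$ a neighbor $p(v)$, known to
$v$. Cycles of pointers, including those of length two, are allowed. A
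\emph{$k$-coloring of $p$} is a map $c\colon V\to\{0,\dots,k-1\}$ with
$c(v)\neq c(p(v))$ for all $v\in V$.
\end{definition}

\begin{lemma}[\cite{CV86,GPS88}]\label{lem:cv}
A $6$-coloring of any pointer function can be computed deterministically in
$\logstar N+3$ rounds of the \congest model.
\end{lemma}

\begin{lemma}[\cite{Lin92}]\label{lem:linial}
Every deterministic algorithm that properly colors consistently oriented $n$-node
rings with five colors needs $\Omega(\logstar n)$ rounds, even with messages of
unbounded size.
\end{lemma}

\subsection{Proposals Along Colored Pointers}

\begin{lemma}\label{lem:propose}
Given a pointer function $p$ and a $k$-coloring of $p$, any matching $M$ of $G$
can be extended deterministically to a $2$-ruling edge set in $2k$ rounds of the
\congest model.
\end{lemma}

\noindent\textbf{Algorithm:} There is one phase of two rounds for each color.

\begin{algorithm}[H]
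\caption{Proposals Along Colored Pointers}\label{alg:propose}
\begin{algorithmic}[1]
\For{$i=0,\dots,k-1$}
  \State Each unmatched node $v$ of color $i$ sends a proposal to $p(v)$.
  \State Each unmatched node with proposals accepts one of them, and that edge
         joins $M$.
\EndFor
\State \Return $M$
\end{algorithmic}
\end{algorithm}

\begin{proof}
\textit{Independence.} In phase $i$, the senders of proposals have color $i$ and
the receivers do not, so no node is both. A sender makes one proposal and a
receiver accepts at most one. Hence the new edges are pairwise disjoint. They join
nodes that were unmatched, so $M$ remains a matching.

\step{Domination.} Let $e$ be an edge and $v$ one of its endpoints. If $v$ and
$p(v)$ are both unmatched at the start of phase $c(v)$, then $v$ proposes to
$p(v)$, and $p(v)$ accepts some proposal. So in the end some $f\in M$ contains $v$
or $p(v)$. The edge $\{v,p(v)\}$ meets both $e$ and $f$, and thus
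$\dist(e,f)\leq2$.
\end{proof}

\begin{mainagain}\maintext\end{mainagain}

\begin{proof}
\textit{Upper bound.} Each node $v$ takes any neighbor as $p(v)$. Compute a
$6$-coloring of $p$ with Lemma~\ref{lem:cv}, and apply Lemma~\ref{lem:propose} to
the empty matching. This takes $\logstar N+3+12$ rounds.

\step{Lower bound.} Take a $2$-ruling edge set of an oriented ring and mark the
tails of its edges. Marked nodes are not adjacent, and among any five consecutive
nodes one is marked. In four more rounds each node $v$ learns the number
$d(v)\in\{0,\dots,4\}$ of forward steps to the first marked node. The successor of
$v$ has value $d(v)-1$ if $d(v)>0$, and a positive value if $d(v)=0$. So $d$ is a
proper $5$-coloring, and Lemma~\ref{lem:linial} applies.
\end{proof}

\subsection{\texorpdfstring{\boldmath From Domination $\beta$ to Domination $2$}{From Domination beta to Domination 2}}

If a ruling edge set is already given, it supplies the pointers and the colors,
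and Lemma~\ref{lem:cv} is not needed. We color by the parity of a distance, a
device that is also used in \cite[Lemma~2]{BHOS19}.

\begin{extendagain}\extendtext\end{extendagain}

\begin{proof}
In one round, each edge of $R$ declares its endpoint of smaller ID a \emph{root}.
An edge at a node $v$ is within distance $\beta$ of an edge of $R$, so the
distance $d(v)$ from $v$ to the nearest root is at most $\beta+1$. A breadth-first
search from all roots computes $d$ in $\beta+1$ rounds. Each non-root points to its
predecessor in this search. Each root points to its partner in $R$, which is not a
root because $R$ is a matching. Thus $|d(v)-d(p(v))|=1$ for all $v$, and
$d\bmod2$ is a $2$-coloring of $p$. Lemma~\ref{lem:propose} extends $R$ in four
more rounds.
\end{proof}

\section{The Two Classical Coloring Bounds}\label{sec:classical}

Neither argument in this section is new. The second follows the presentation of
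Laurinharju and Suomela \cite{LS14}.

\begin{proof}[Proof of Lemma~\ref{lem:cv}]
Start with the IDs as colors. In each round all nodes send their colors to their
neighbors. Node $v$ finds the lowest bit position $j\geq0$ in which $c(v)$ and
$c(p(v))$ differ, and takes the new color $2j+b$, where $b$ is bit $j$ of $c(v)$.
If $p(v)$ selects the same position $j$, then it has the opposite bit. So the new
colors of $v$ and $p(v)$ differ again.

A round turns colors below $q$ into colors below $2\lceil\log q\rceil$. For
$x\geq8$ it therefore turns colors below $4x$ into colors below
$2(\log x+3)\leq4\log x$. Starting from $x=N$, all colors are below $32$ after at
most $\logstar N$ rounds. Three more rounds lower this bound to $10$, $8$, and
$6$, and later rounds keep it at $6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linial}]
Suppose that $T$ rounds suffice on rings with IDs $0,\dots,n-1$, and let $m=2T+1$.
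We may assume $m<n$. The color of a node is a function $f$ of the $m$ consecutive
IDs centered at it. Any $m+1$ distinct IDs can be consecutive on the ring, so
\begin{equation}\label{eq:shift}
f(x_1,\dots,x_m)\neq f(x_2,\dots,x_{m+1})
\qquad\text{whenever } x_1<\dots<x_{m+1}.
\end{equation}
Let $f$ be any function with $m\geq2$ arguments and at most $q$ values that
satisfies \eqref{eq:shift}, and put
\[
f'(x_1,\dots,x_{m-1})=\{f(x_1,\dots,x_{m-1},y) : x_{m-1}<y<n\}.
\]
For $x_1<\dots<x_m$, the value $f(x_1,\dots,x_m)$ lies in $f'(x_1,\dots,x_{m-1})$
and, by \eqref{eq:shift}, not in $f'(x_2,\dots,x_m)$. So $f'$ satisfies
\eqref{eq:shift} with $m-1$ arguments and at most $2^q$ values. After $2T$ such
steps we have a function of one argument, which is injective by \eqref{eq:shift}.
Hence applying $q\mapsto2^q$ to $5$ a total of $2T$ times gives at least $n$, that
is, $T\geq\frac12\logstar n-O(1)$.
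\end{proof}

\begin{thebibliography}{AGLP89}\small

\bibitem[AGLP89]{AGLP89}
B.~Awerbuch, A.~V. Goldberg, M.~Luby, and S.~A. Plotkin.
Network decomposition and locality in distributed computation.
In \emph{Proc.\ FOCS}, 1989.

\bibitem[\AA PR$^+$10]{APR10}
M.~\AA strand, V.~Polishchuk, J.~Rybicki, J.~Suomela, and J.~Uitto.
Local algorithms in (weakly) coloured graphs. arXiv:1002.0125, 2010.

\bibitem[BBH$^+$21]{BBH21}
A.~Balliu, S.~Brandt, J.~Hirvonen, D.~Olivetti, M.~Rabie, and J.~Suomela.
Lower bounds for maximal matchings and maximal independent sets.
\emph{J.\ ACM}, 68(5), 2021.

\bibitem[BHOS19]{BHOS19}
A.~Balliu, J.~Hirvonen, D.~Olivetti, and J.~Suomela.
Hardness of minimal symmetry breaking in distributed computing.
In \emph{Proc.\ PODC}, 2019. arXiv:1811.01643.

\bibitem[CV86]{CV86}
R.~Cole and U.~Vishkin.
Deterministic coin tossing with applications to optimal parallel list ranking.
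\emph{Information and Control}, 70(1):32--53, 1986.

\bibitem[GKP98]{GKP98}
J.~A. Garay, S.~Kutten, and D.~Peleg.
A sublinear time distributed algorithm for minimum-weight spanning trees.
\emph{SIAM J.\ Comput.}, 27(1):302--316, 1998.

\bibitem[GPS88]{GPS88}
A.~V. Goldberg, S.~A. Plotkin, and G.~E. Shannon.
Parallel symmetry-breaking in sparse graphs.
\emph{SIAM J.\ Discrete Math.}, 1(4):434--446, 1988.

\bibitem[II86]{II86}
A.~Israeli and A.~Itai.
A fast and simple randomized parallel algorithm for maximal matching.
\emph{Inf.\ Process.\ Lett.}, 22(2):77--80, 1986.

\bibitem[JMS25]{JMS25}
M.~Jakob, Y.~Maus, and F.~Schager.
Towards optimal distributed edge coloring with fewer colors.
In \emph{Proc.\ DISC}, 2025. arXiv:2504.13003.

\bibitem[KMW18]{KMW18}
F.~Kuhn, Y.~Maus, and S.~Weidner.
Deterministic distributed ruling sets of line graphs.
In \emph{Proc.\ SIROCCO}, 2018. Theorem numbers refer to arXiv:1805.07209.

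\bibitem[KP98]{KP98}
S.~Kutten and D.~Peleg.
Fast distributed construction of small $k$-dominating sets and applications.
\emph{J.\ Algorithms}, 28(1):40--66, 1998.

\bibitem[Lin92]{Lin92}
N.~Linial.
Locality in distributed graph algorithms.
\emph{SIAM J.\ Comput.}, 21(1):193--201, 1992.

\bibitem[LS14]{LS14}
J.~Laurinharju and J.~Suomela.
Brief announcement: Linial's lower bound made easy.
In \emph{Proc.\ PODC}, 2014.

\bibitem[NS95]{NS95}
M.~Naor and L.~Stockmeyer.
What can be computed locally?
\emph{SIAM J.\ Comput.}, 24(6):1259--1277, 1995.

\bibitem[Pel00]{Pel00}
D.~Peleg.
\emph{Distributed Computing: A Locality-Sensitive Approach}. SIAM, 2000.

\bibitem[PR01]{PR01}
A.~Panconesi and R.~Rizzi.
Some simple distributed algorithms for sparse networks.
\emph{Distributed Computing}, 14(2):97--100, 2001.

\bibitem[PRS20]{PRS20}
G.~Pandurangan, P.~Robinson, and M.~Scquizzato.
A time- and message-optimal distributed algorithm for minimum spanning trees.
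\emph{ACM Trans.\ Algorithms}, 16(1), 2020.

\end{thebibliography}

\end{document}
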